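\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\pr}{\boldsymbol\pi}
\newcommand{\ii}{\mathrm i}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\numberwithin{equation}{section}
\newtheorem{Lm}{Lemma}
\newtheorem{Th}{Theorem}

\title{What Supervised PageRank Can Express, and How Many PageRank Solves It Takes to Learn It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Supervised PageRank, the weight of an edge is a linear function of its features, and the coefficients $\vp$ are fitted to relevance labels. We ask which functions of $\vp$ can occur as scores when the graph is arbitrary. Let $\alpha$ be the restart probability and $\gamma=\arccos(1-\alpha)$. Suppose that $\gamma/\pi$ is irrational, as it is for every rational $\alpha\ne1/2$. We prove that the scores are, up to a shift and a positive factor, exactly the scale-invariant rational functions that are regular on the complex sector $|\arg\vp_k|\le\gamma$. For every $\alpha$, the same angle governs the cost of learning. Let $d$ logarithmic ratios of the coefficients range over a cube of side $R$. As $\e\to0$, global minimization of the ranking loss with accuracy $\e$ takes $\frac1{d!}\binom{2d}{d}\big(\frac{R\ln(1/\e)}{4\pi\gamma}\big)^d$ PageRank solves, up to a factor that tends to one as $R/\gamma$ grows. In contrast, for small margins, a method that sees only the values of the loss needs $\Omega(\e^{-d/4})$ solves.
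\end{abstract}

\section{Introduction}

PageRank~[18] scores the vertices of a graph by the stationary distribution of a random walk with restarts. In its supervised versions~[1,~22], the walk depends on features of vertices and edges through a short vector of parameters. Bogolubsky et al.~[3] learn this vector by a two-level method. The lower level approximates the stationary distribution, and the upper level runs a gradient-free search on the resulting values of the loss. Their guarantee assumes local convexity, as does the recent analysis in~[20]. Without convexity, the gradient method of~[4] finds an approximately stationary point. All these bounds are polynomial in the inverse accuracy.

These analyses treat the loss as a general smooth function. But the scores are rational functions of the parameters, and they are produced by a very specific mechanism. It is natural to ask which rational functions can actually occur. To our knowledge, this question has not been considered. Earlier work studies the dependence on the damping factor~[5], or asks whether a single prescribed vector or ranking can be attained on a given graph~[6,~9].

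The closest results concern Bernoulli factories. Mossel and Peres~[12] showed that finite automata which toss a coin of unknown bias simulate exactly the rational functions from $(0,1)$ to $(0,1)$. Extensions to dice are studied in~[11], and a counterexample to the multivariate statement of~[12] is given in~[17]. Nacu and Peres~[13] related exponential tails of the running time to analyticity. Encodings of polynomials by acyclic parametric Markov chains appear in~[8]. In these works the walk may be as slow as the function requires. A PageRank surfer is interrupted at the prescribed rate $\alpha$, and this excludes many rational functions.

Our first contribution is an exact description of the functions that remain (Theorem~\ref{th:main}). Apart from countably many values of $\alpha$, the only obstruction is a singularity in a sector of half-angle $\arccos(1-\alpha)$. The construction of the graph uses the idea of Gelfand's proof of Wiener's lemma. Realization theorems of a similar kind, for contractive matrices in place of Markov chains, can be found in~[7].

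Our second contribution is the oracle complexity of global learning (Theorem~\ref{th:rate}). Xie et al.~[21] showed experimentally that reduced models built from sampled solves approximate edge-weighted PageRank well. We determine how many solves are necessary and sufficient in the worst case. The answer is polylogarithmic in the accuracy, and its leading constant is asymptotically sharp. It has the form familiar from sampling theory~[10] and from widths of classes of analytic functions~[2]. The new point is that actual graphs attain the rate of the whole analytic class. We also show that the rate becomes polynomial if the upper level receives only the loss, as it does in~[3] (Theorem~\ref{th:loss}).

Sections~\ref{s:model} and~\ref{s:problem} introduce the model and the oracles. Section~\ref{s:real} characterizes the scores, and Section~\ref{s:learn} gives the complexity bounds. Section~\ref{s:ex} contains examples. All proofs are in the Appendix.

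\section{Model description}\label{s:model}

Fix $\alpha\in(0,1)$ and the number $m\ge2$ of edge features. Throughout,
\[
\beta=1-\alpha,\qquad \gamma=\arccos\beta,\qquad d=m-1,\qquad [m]=\{1,\dots,m\}.
\]
A \emph{model} consists of a finite directed graph $(V,E)$ with positive outdegrees (loops are allowed), nonzero feature vectors $E_{ij}\in\R^m_+$ on its edges, and a restart distribution $\pr^0$. Put $D_i=\sum_jE_{ij}$. For $\vp\in\R^m_{++}$, the transition matrix and the vector of \emph{scores} are
\begin{equation}\label{eq:pr}
P_{ij}(\vp)=\frac{\la\vp,E_{ij}\ra}{\la\vp,D_i\ra},\qquad
\pr(\vp)=\alpha\sum_{n\ge0}\beta^n\big(P(\vp)^T\big)^n\pr^0 .
\end{equation}
The scores do not change when $\vp$ is multiplied by a scalar.

A nonzero vector $c\in\R^m_+$ defines a \emph{die}, whose face $k$ has probability
\[
p^c_k(\vp)=c_k\vp_k/\la c,\vp\ra .
\]
A step from $i$ consists of rolling the die $D_i$ and then making a move that does not depend on $\vp$:
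\begin{equation}\label{eq:dice}
P_{ij}=\sum_{k:\,[D_i]_k>0}p_k^{D_i}\,\Theta_{ikj},\qquad \Theta_{ikj}=\frac{[E_{ij}]_k}{[D_i]_k},\qquad \sum_j\Theta_{ikj}=1 .
\end{equation}
Conversely, a vertex can roll any die $c$: give its $k$-th outgoing edge the feature vector whose only nonzero entry is $c_k$, in position $k$. It can also branch with fixed probabilities: use multiples of $(1,\dots,1)$. Edges of probability zero are omitted.

In~[3] the restart distribution is also a normalized linear function of separate parameters $\psi\in\R^{m_1}_{++}$. Since \eqref{eq:pr} is linear in $\pr^0$, the scores then equal $\sum_{k\le m_1}p^c_k(\psi)\,\pr^{(k)}(\vp)$, where $c$ is the sum of the vertex features and each $\pr^{(k)}$ has a fixed restart distribution. The dependence on $\psi$ is thus explicit, and we keep $\pr^0$ fixed.

\section{Learning problem statement}\label{s:problem}

Each query $q$ in a finite set $Q$ has its own model, with scores $\pr_q$, and at most $r$ pairs of judged vertices. The loss of~[3] is
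\begin{equation}\label{eq:loss}
f(\vp)=\frac1{|Q|}\sum_{q\in Q}\big\|(A_q\pr_q(\vp)+b_q)_+\big\|_2^2 .
\end{equation}
Each row of $A_q$ takes the difference of the two scores in a pair, and the margins in $b_q$ lie in $(0,b]$. We use the coordinates $x_k=\ln(\vp_k/\vp_m)$, $k\le d$, and minimize $f$ over the cube $K=[0,R]^d$. The position of the cube is immaterial, since features can be rescaled. A point $\hat x\in K$ is an \emph{$\e$-minimizer} if $f(\hat x)\le\min_Kf+\e$.

A method knows $\alpha,m,R$, the labels and the margins. It accesses the graphs only through an oracle, which it may call at any $\vp\in\R^m_{++}$. The \emph{score oracle} returns the scores of all judged vertices. The \emph{loss oracle} returns only $f(\vp)$. Both are implemented by one PageRank solve per query.

Let $N(\e)$ be the least number of calls to the score oracle with which a deterministic method finds an $\e$-minimizer on every instance. All asymptotic statements refer to $\e\to0$ with $\alpha,m,R,r,b$ fixed. No constant depends on the graphs.

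\section{Functions realizable by Supervised PageRank}\label{s:real}

Consider the sector
\[
S_\alpha=\{\vp\in\C^m:\ \vp_k\ne0,\ |\arg\vp_k|\le\gamma\ \text{ for all }k\}.
\]
If all $|\arg\vp_k|\le\gamma'<\pi/2$, then $|\la c,\vp\ra|\ge\cos\gamma'\sum_kc_k|\vp_k|$. Hence, by \eqref{eq:dice},
\begin{equation}\label{eq:row}
\sum_k|p^c_k(\vp)|\le\frac1{\cos\gamma'},\qquad \sum_j|P_{ij}(\vp)|\le\frac1{\cos\gamma'} .
\end{equation}
So the series \eqref{eq:pr} converges in the interior of $S_\alpha$. We show that this simple restriction is essentially the only one.

The \emph{shares} are the functions $y_{k,J}=\vp_k/\sum_{l\in J}\vp_l$, where $k\in J\subseteq[m]$. A function $g$ is called \emph{$\alpha$-regular} if
\[
g=u/v,\quad\text{where $u,v$ are real polynomials in the shares and }\inf_{S_\alpha}|v|>0 .
\]
For $m=2$, this says that $g$ is a real rational function of $\vp_1/\vp_2$ with no pole in the closed sector $|\arg(\vp_1/\vp_2)|\le2\gamma$, including $0$ and $\infty$. For any $m$, a ratio of real homogeneous polynomials of equal degree is $\alpha$-regular if its denominator has no zero in $\overline{S_\alpha}\setminus\{0\}$. Shares of proper subsets $J$ account for features that vanish at some vertices.

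\begin{Th}\label{th:main}
\begin{enumerate}
\item[(a)] For any $\alpha$-regular functions $g_1,\dots,g_n$ there are a model, vertices $\nu_1,\dots,\nu_n$ and constants $\sigma,\lambda>0$ such that
\[
\pr_{\nu_j}(\vp)=\sigma+\lambda g_j(\vp)\quad\text{for all $j$ and all }\vp\in\R^m_{++}.
\]
\item[(b)] Every score of every model is $\alpha'$-regular for all $\alpha'\in(0,\alpha)$. If $\gamma/\pi$ is irrational, every score is $\alpha$-regular.
\end{enumerate}
\end{Th}

Thus the condition in (a) is necessary and sufficient when $\gamma/\pi$ is irrational. By Niven's theorem~[16], the only rational values of the cosine at rational multiples of $\pi$ are $0,\pm\frac12,\pm1$. So the characterization covers every rational $\alpha\ne1/2$, including the usual $\alpha=0.15$.

The proof of (a) uses a norm that charges a factor $1/\beta$ for each roll of a die. A \emph{test} of length $n\ge0$ consists of dice $c^1,\dots,c^n$ and a payoff $a:[m]^n\to\C$. Its \emph{value} and \emph{cost} are
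\[
\sum_{k_1,\dots,k_n}a(k_1,\dots,k_n)\prod_{t=1}^np^{c^t}_{k_t}(\vp)\qquad\text{and}\qquad\beta^{-n}\max|a| .
\]
Finite sums of values form the algebra $\A$ of functions generated by all $p^c_k$. For $u\in\A$, let $\|u\|$ be the infimum of the total cost over all representations of $u$ as such a sum. We have $|u(\vp)|\le\|u\|$ on $\R^m_{++}$, so this is a norm and $\|1\|=1$. Concatenating tests gives $\|uv\|\le\|u\|\|v\|$. We call $u$ \emph{real} if it is real on $\R^m_{++}$. Replacing payoffs by their real parts takes the real part of $u$ and does not increase the cost.

The first lemma turns functions of small norm into graphs. The second supplies such functions.

\begin{Lm}\label{lm:graph}
Put $\kappa=\beta^3/4$. For real $u_1,u_2\in\A$ with $\|u_1\|,\|u_2\|<1$, there is a model with two vertices $\nu_+,\nu_-$ whose scores are
\[
\pr_{\nu_\pm}=\frac{\alpha\kappa}2\left(\frac1{1-\kappa}\pm\frac{u_1}{1-\kappa u_2}\right).
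\]
\end{Lm}

\begin{Lm}\label{lm:inv}
Let $v\in\A$ be real and $\inf_{S_\alpha}|v|>0$. For every $\eta>0$ there is a real $w\in\A$ with $\|1-vw\|<\eta$.
\end{Lm}

\section{Solving the learning problem}\label{s:learn}

Since the scores are analytic in a sector that does not depend on the graph, they can be interpolated from a fixed set of solves. For $\xi\in\R^d$, put
\[
|\xi|_*=\max\Big\{\sum_k(\xi_k)_+,\ \sum_k(-\xi_k)_+\Big\}.
\]
The unit ball of this norm meets each orthant in a product of two simplices. Its volume is therefore $\sum_j\binom dj\frac1{j!(d-j)!}=\frac1{d!}\binom{2d}d$. Let $\T(L,T)$ be the space of real trigonometric polynomials in $x$ with frequencies $\xi\in\frac{2\pi}L\Z^d$, $|\xi|_*\le T$. As $T\to\infty$,
\begin{equation}\label{eq:dim}
\dim\T(L,T)=(1+o(1))\,\frac1{d!}\binom{2d}d\Big(\frac{LT}{2\pi}\Big)^d .
\end{equation}
Define
\[
N_0(\e)=\frac1{d!}\binom{2d}d\left(\frac{R\ln(1/\e)}{4\pi\gamma}\right)^d,\qquad \tau=(\gamma/R)^{2/3}.
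\]

\begin{algorithm}[h]
\caption{Learning by interpolation of scores}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} Accuracy $\e$, slack $\eta\in(0,1)$.
\STATE Set $\Lambda=(1+\eta)\ln(1/\e)$, $\gamma'=(1-\eta)\gamma$, $L=(1+2\tau)R$, $T=(1+4d\tau)\Lambda/(2\gamma')$.
\STATE Take a basis $h_1,\dots,h_n$ of $\T(L,T)$ and points $x^1,\dots,x^n\in K$ that maximize $|\det(h_k(x^j))|$.
\STATE Find $\ell_1,\dots,\ell_n\in\T(L,T)$ with $\ell_j(x^j)=1$ and $\ell_j(x^k)=0$ for $k\ne j$.
\STATE For all $j$ and $q$, compute $\tilde\pr_q(x^j)$ with $\|\tilde\pr_q(x^j)-\pr_q(x^j)\|_1\le\Delta:=\e/(n\Lambda)$.
\STATE {\bfseries Output:} A minimizer over $K$ of \eqref{eq:loss}, with $\pr_q(x)$ replaced by $\sum_j\ell_j(x)\tilde\pr_q(x^j)$.
\end{algorithmic}
\end{algorithm}

\begin{Th}\label{th:rate}
For every $\eta\in(0,1)$ and all sufficiently small $\e$, Algorithm~\ref{alg} returns an $\e$-minimizer. Moreover,
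\[
1\le\liminf_{\e\to0}\frac{N(\e)}{N_0(\e)}\le\limsup_{\e\to0}\frac{N(\e)}{N_0(\e)}\le(1+2\tau)^d(1+4d\tau)^d .
\]
A randomized method that succeeds with probability at least $2/3$ needs $\Omega(N_0/\ln N_0)$ calls. Both lower bounds hold already for one query with one judged pair and an exact oracle.
\end{Th}

The two constants agree in the limit $R/\gamma\to\infty$, that is, for a large domain or a small damping factor. In this limit adaptivity gives a deterministic method no advantage, since the points of Algorithm~\ref{alg} are chosen in advance. The proof also shows that an oracle which returns the gradients of the judged scores as well lowers these bounds by a factor of at most $m$.

The method of~[15] reaches accuracy $\Delta$ in $O(\alpha^{-1}\ln(1/\Delta))$ matrix--vector products. So Algorithm~\ref{alg} makes $O(\ln^m(1/\e))$ passes over each graph. Its last step uses only the judged coordinates and never accesses the graphs. The cost of this step is not counted in $N(\e)$. With learned restarts, the same upper bound holds with $m_1$ solves per point, by the formula at the end of Section~\ref{s:model}.

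The lower bound rests on the following lemma. It says that a walk can produce a wave of frequency $\xi$ at the largest amplitude that analyticity allows, up to a polynomial factor.

\begin{Lm}\label{lm:wave}
There is $C=C(\alpha,m,R)$ such that, for all $\xi\in\R^d$ and $\delta\in(0,1/2)$, some $u\in\A$ satisfies
\[
\max_{x\in K}\big|u-e^{\ii\la\xi,x\ra}\big|\le\delta,\qquad
\|u\|\le\Big(C(1+|\xi|_*)\ln\frac1\delta\Big)^{m^2}e^{2\gamma|\xi|_*}.
\]
\end{Lm}

It is essential that Algorithm~\ref{alg} interpolates the scores. The positive part in \eqref{eq:loss} destroys analyticity, and this makes the loss oracle exponentially weaker.

\begin{Th}\label{th:loss}
Let $0<b\le\alpha\beta^3/32$. A randomized method that uses the loss oracle and finds an $\e$-minimizer with probability at least $2/3$ needs $\Omega(\e^{-d/4})$ calls. This holds for two queries with one judged pair each, even if the oracle also returns $\nabla f$.
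\end{Th}

\section{Examples}\label{s:ex}

\paragraph{Dependence on the damping factor.}
The function $\vp_1\vp_2/(\vp_1^2-\vp_1\vp_2+\vp_2^2)$ has poles at $\vp_1/\vp_2=e^{\pm\ii\pi/3}$. It is $\alpha$-regular exactly when $\alpha<1-\sqrt3/2\approx0.134$. Up to shift and scale, it is therefore a score at $\alpha=0.13$, but no graph of any size realizes it at $\alpha=0.15$. For $\alpha=0.15$ and $m=2$, we have $N_0(\e)\approx0.287R\ln(1/\e)$.

\paragraph{A function that is never a score.}
Along the curve $\vp=(1,st^2,t)$, $t\to0$, every share has a limit independent of $s>0$. The same is then true of every regular function. But $\vp_1\vp_2/(\vp_1\vp_2+\vp_3^2)$ equals $s/(1+s)$ on this curve. So it is not realizable for any $\alpha$.

\paragraph{Rankings.}
Homogeneous polynomials of a common degree $n$, divided by $(\sum_k\vp_k)^n$, are $\alpha$-regular for all $\alpha$. Hence any rule that orders finitely many vertices by the values of such polynomials is realized exactly by some model. The damping factor restricts the scores, but it does not restrict these rankings.

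\paragraph{Exceptional values of $\alpha$.}
Suppose that $\omega=e^{-\ii\gamma}$ is an $n$-th root of unity. Take the cycle $\Z_n$, with features $(1,0)$ on forward edges, $(0,1)$ on backward edges, and restarts at $0$. Then
\[
\sum_j\omega^j\pr_j=\alpha\Big(1-\beta\,\frac{\omega\vp_1+\omega^{-1}\vp_2}{\vp_1+\vp_2}\Big)^{-1}
\]
has a pole at $(e^{\ii\gamma},e^{-\ii\gamma})\in S_\alpha$. So the irrationality assumption in Theorem~\ref{th:main}(b) cannot be dropped.

\section{Conclusion}

The angle $\arccos(1-\alpha)$ determines both the functions that Supervised PageRank can express and the number of solves needed to learn it globally. For a few features, interpolation of the judged scores is exponentially more efficient than any search based on loss values. For many features, the exponent $m-1$ makes it impractical, and Theorem~\ref{th:rate} shows that no method based on these oracles can lower this exponent. We have not classified the boundary poles that occur for rational $\gamma/\pi$, and we give no bound on the size of the graph in Theorem~\ref{th:main}. The exact constant in Theorem~\ref{th:rate} for a fixed ratio $R/\gamma$ also remains open.

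\subsubsection*{References}
{\small

[1] L.~Backstrom, J.~Leskovec, {\it Supervised random walks: predicting and recommending links in social networks}, WSDM'11.

[2] O.~Bandtlow, S.~Nivoche, {\it New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces}, J. Eur. Math. Soc., 2022.

[3] L.~Bogolubsky et al., {\it Learning Supervised PageRank with gradient-free optimization methods}, arXiv:1411.4282.

[4] L.~Bogolubsky et al., {\it Learning Supervised PageRank with gradient-based and gradient-free optimization methods}, arXiv:1603.00717.

[5] P.~Boldi, M.~Santini, S.~Vigna, {\it PageRank as a function of the damping factor}, WWW'05.

[6] G.~Contreras-Aso, R.~Criado, M.~Romance, {\it Can the PageRank centrality be manipulated to obtain any desired ranking?}, arXiv:2211.12929.

[7] A.~Grinshpan, D.~Kaliuzhnyi-Verbovetskyi, V.~Vinnikov, H.~Woerdeman, {\it Contractive determinantal representations of stable polynomials on a matrix polyball}, Math. Z., 2016.

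[8] S.~Junges, J.-P.~Katoen, G.~P\'erez, T.~Winkler, {\it The complexity of reachability in parametric Markov decision processes}, J. Comput. Syst. Sci., 2021.

[9] R.~Kumar, A.~Tomkins, S.~Vassilvitskii, E.~Vee, {\it Inverting a steady-state}, WSDM'15.

[10] H.~Landau, {\it Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math., 1967.

[11] G.~Morina, K.~\L atuszy\'nski, P.~Nayar, A.~Wendland, {\it From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains}, Ann. Appl. Probab., 2022.

[12] E.~Mossel, Y.~Peres, {\it New coins from old: computing with unknown bias}, Combinatorica, 2005.

[13] \c S.~Nacu, Y.~Peres, {\it Fast simulation of new coins from old}, Ann. Appl. Probab., 2005.

[14] A.~Nemirovski, D.~Yudin, {\it Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

[15] Yu.~Nesterov, A.~Nemirovski, {\it Finding the stationary states of Markov chains by iterative methods}, Appl. Math. Comput., 2015.

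[16] I.~Niven, {\it Irrational Numbers}, MAA, 1956.

[17] R.~Paes Leme, J.~Schneider, {\it Note on finite-automata Bernoulli factories for rational functions}, arXiv:2606.29595.

[18] L.~Page, S.~Brin, R.~Motwani, T.~Winograd, {\it The PageRank citation ranking: bringing order to the web}, 1999.

[19] W.~Rudin, {\it Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

[20] A.~Suvorikova et al., {\it Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity}, arXiv:2605.31346.

[21] W.~Xie, D.~Bindel, A.~Demers, J.~Gehrke, {\it Edge-weighted personalized PageRank: breaking a decade-old performance barrier}, KDD'15.

[22] M.~Zhukovskiy, G.~Gusev, P.~Serdyukov, {\it Supervised Nested PageRank}, CIKM'14.
}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:graph}}

We first build a gadget for a real $u\in\A$ with $\|u\|<1$. It has an entrance, two exits $+$ and $-$, and a sink with a loop.

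Write $u=\sum_{j\ge1}t_j$, where $t_j$ is the value of a test of length $n_j$ with real payoff $a_j$, and $\sum_j\beta^{-n_j}B_j<1$ for $B_j=\max|a_j|>0$. Add a test number $0$ with $n_0=0$ and $a_0=0$, and set $B_0=1-\sum_{j\ge1}B_j>0$.

From the entrance, the walk moves to the root of a tree for test $j\ge0$ with probability $\beta^{-n_j}B_j/2$. These probabilities sum to at most $1$, and the remainder goes to the sink. The tree rolls the $n_j$ dice of the test. From a leaf with payoff $a$, the walk moves to the exit $\pm$ with probability $(1\pm a/B_j)/2$. Give weight $\beta^n$ to a path with $n$ edges. The expected weight arriving at the exit $\pm$ is
\[
\sum_{j\ge0}\frac{\beta^{-n_j}B_j}2\,\beta^{n_j+2}\,\frac{1\pm t_j/B_j}2=\frac{\beta^2}4(1\pm u).
\]

Now take vertices $H_+,H_-,\nu_+,\nu_-$. For each sign $s$, let $H_s$ move with probability $1/2$ to each of the following two gadgets:
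\begin{itemize}
\item a copy of the gadget for $u_1$, with exits $+,-$ identified with $\nu_s,\nu_{-s}$;
\item a copy of the gadget for $u_2$, with exits $+,-$ identified with $H_s,H_{-s}$.
\end{itemize}
The vertices $\nu_\pm$ lead to a sink, and all restarts go to $H_+$.

Let $X$ and $Y$ be the sum and the difference of the expected weights arriving at $\nu_+$ and $\nu_-$ from $H_+$. By symmetry, the corresponding quantities from $H_-$ are $X$ and $-Y$. Conditioning on the first gadget gives
\[
X=\kappa+\kappa X,\qquad Y=\kappa u_1+\kappa u_2Y .
\]
Between restarts the walk visits $\nu_\pm$ at most once, so \eqref{eq:pr} gives $\pr_{\nu_\pm}=\alpha(X\pm Y)/2$. \qed

\subsection{Proof of Lemma~\ref{lm:inv}}

The completion of $\A$ is a commutative complex Banach algebra with unit. We use two standard facts~[19, Chapters 10--11]. Every character $\chi$ (a nonzero multiplicative linear functional) satisfies $|\chi(u)|\le\|u\|$. An element is invertible if no character vanishes on it. We show that, on $\A$, every character is a limit of evaluations at points of $S_\alpha$.

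Fix $\chi$. A test of length one with suitable payoffs of modulus one shows that $\sum_k|\chi(p^c_k)|\le1/\beta$ for every die $c$. For a nonempty $J\subseteq[m]$, define $\zeta^J\in\C^m$ by $\zeta^J_k=\chi(y_{k,J})$ for $k\in J$ and $\zeta^J_k=0$ otherwise. Its coordinates sum to $1$. If $c$ is supported in $J$, then $p^c_k\sum_{l\in J}c_ly_{l,J}=c_ky_{k,J}$ for $k\in J$. Applying $\chi$, we get
\begin{equation}\label{eq:chi}
\chi(p^c_k)\,\la c,\zeta^J\ra=c_k\zeta^J_k,\qquad\text{and so}\qquad \beta\sum_kc_k|\zeta^J_k|\le|\la c,\zeta^J\ra| .
\end{equation}
Since $c$ is arbitrary, the convex hull of the numbers $\zeta^J_k/|\zeta^J_k|$, $\zeta_k^J\ne0$, is at distance at least $\beta$ from the origin. Choose $\omega_J$ of modulus one that rotates the nearest point of this hull onto the positive axis. Then every point of the rotated hull has real part at least $\beta$. Hence $|\arg(\omega_J\zeta^J_k)|\le\gamma$ whenever $\zeta^J_k\ne0$.

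Put $J_1=[m]$. While $J_n$ is nonempty, let $I_n$ be the support of $\zeta^{J_n}$ and put $J_{n+1}=J_n\setminus I_n$. The sets $I_n$ are nonempty and partition $[m]$. For $t>0$, define $\vp(t)\in S_\alpha$ by
\[
\vp_k(t)=t^n\omega_{J_n}\zeta^{J_n}_k,\qquad k\in I_n .
\]
Given a die $c$, take the least $n$ such that $I_n$ meets the support of $c$. Then $c$ is supported in $J_n$, and $\la c,\zeta^{J_n}\ra\ne0$ by \eqref{eq:chi}. As $t\to0$,
\[
p^c_k(\vp(t))\to c_k\zeta_k^{J_n}/\la c,\zeta^{J_n}\ra=\chi(p^c_k).
\]
These functions generate $\A$, so $\chi(v)=\lim_{t\to0}v(\vp(t))\ne0$.

Thus $v$ is invertible in the completion. Approximating its inverse, we find $w\in\A$ with $\|1-vw\|<\eta$. As $v$ is real, we may replace $w$ by its real part. \qed

\subsection{Proof of Theorem~\ref{th:main}}

(a) Write $g_j=u_j/v_j$ as in the definition. Shares are faces of dice, so $u_j,v_j\in\A$. By Lemma~\ref{lm:inv}, there are real $w_j$ with $\|1-v_jw_j\|<\kappa$. Choose $\lambda_0>0$ such that $\lambda_0\|u_jw_j\|<1$ for all $j$. Apply Lemma~\ref{lm:graph} to the pair $\lambda_0u_jw_j$ and $(1-v_jw_j)/\kappa$. The vertex $\nu_+$ of the resulting model has score
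\[
\frac{\alpha\kappa}2\Big(\frac1{1-\kappa}+\lambda_0g_j\Big).
\]
Take the disjoint union of these $n$ models and average their restart distributions. This divides every score by $n$ and proves (a).

(b) By Cramer's rule and \eqref{eq:dice}, each score is $u/v$ with real $u,v\in\A$ and $v=\det(I-\beta P)$. If $J$ is the support of $c$, then $p^c_k=c_ky_{k,J}/\ell_c$, where $\ell_c=\sum_{l\in J}c_ly_{l,J}$. On any sector $S_{\alpha'}$, we have $|\ell_c|\ge(1-\alpha')\min_{l\in J}c_l$. Multiplying $u$ and $v$ by a power of $\prod_i\ell_{D_i}$ makes them polynomials in the shares. So it suffices to bound $|\det(I-\beta P)|$ from below on the relevant sector.

For $\alpha'<\alpha$, \eqref{eq:row} shows that the spectral radius of $\beta P$ on $S_{\alpha'}$ is at most $\beta/(1-\alpha')<1$. This gives the required bound.

Now suppose that $\det(I-\beta P)\to0$ along a sequence in $S_\alpha$. Pass to a subsequence on which all the numbers $[D_i]_k\vp_k/\sum_l[D_i]_l|\vp_l|$ converge, and call the limits $a_{ik}$. Then $\sum_k|a_{ik}|=1$, and every nonzero $a_{ik}$ has $|\arg a_{ik}|\le\gamma$. In particular, $s_i=\sum_ka_{ik}$ has real part at least $\beta$. The limit of $I-\beta P$ is singular, so there is a vector $z$ with $\max_i|z_i|=1$ and
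\[
z_i=\frac\beta{s_i}\sum_{k,j}a_{ik}\Theta_{ikj}z_j\quad\text{for all }i .
\]
Take $i$ with $|z_i|=1$. The sum has modulus at most $1$, so $|s_i|\le\beta$, and therefore $s_i=\beta$. It follows that every nonzero $a_{ik}$ has argument $\pm\gamma$. Both signs occur, because $s_i$ is real.

Also, $z_i$ is now a convex combination of the numbers $z_ja_{ik}/|a_{ik}|$, with weights $|a_{ik}|\Theta_{ikj}$. These numbers lie in the unit disk, so all those of positive weight equal $z_i$. Choosing $k$ with $\arg a_{ik}=-\gamma$, we find a vertex $j$ with $z_j=e^{\ii\gamma}z_i$. We can repeat the argument from $j$. Since $z$ has finitely many coordinates, $\gamma/\pi$ is rational. \qed

\subsection{Proof of Lemma~\ref{lm:wave}}

First consider the function $e^{\ii t\theta}$, where $t>0$ and $\theta=\ln(\vp_k/\vp_l)$. On $K$ we have $|\theta|\le R$. Put $n_0=t\cot\gamma$ and $n=\lfloor n_0\rfloor+1$. For $s\in\R$, take the die with two faces whose probabilities are $p_s=\vp_k/(\vp_k+e^s\vp_l)$ and $1-p_s$. Roll it $2n$ times, and pay $1$ if each face appears $n$ times. This test has cost $\beta^{-2n}$ and value
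\[
v_s=\binom{2n}n\big(p_s(1-p_s)\big)^n,\qquad p_s(1-p_s)=\frac{e^{s-\theta}}{(1+e^{s-\theta})^2}.
\]
Euler's beta integral and the product formula for the gamma function give
\[
\int_\R e^{\ii ts}v_s\,ds=e^{\ii t\theta}\binom{2n}n\frac{|\Gamma(n+\ii t)|^2}{\Gamma(2n)}=\frac{2e^{\ii t\theta}}{n\Pi},
\qquad \Pi=\prod_{j\ge0}\Big(1+\frac{t^2}{(n+j)^2}\Big).
\]
Since $t/n_0=\tan\gamma$, the factor with $j=0$ is at most $1+\tan^2\gamma=\beta^{-2}$. The logarithm of the product of the other factors is at most
\[
\int_{n_0}^\infty\ln\Big(1+\frac{t^2}{s^2}\Big)ds=2t\arctan\frac t{n_0}-n_0\ln\Big(1+\frac{t^2}{n_0^2}\Big)=2\gamma t+2n_0\ln\beta .
\]
Hence
\begin{equation}\label{eq:Pi}
\beta^{-2n}\Pi\le\beta^{-4}e^{2\gamma t}.
\end{equation}

We have $e^{\ii t\theta}=\frac{n\Pi}2\int e^{\ii ts}v_s\,ds$. By \eqref{eq:Pi} and $t\le n\tan\gamma$, we also have $\frac{n\Pi}2v_s\le e^{C_1n-n|s-\theta|}$ with $C_1=C_1(\alpha)$. So restricting the integral to $|s|\le U:=R+C_1+\ln(4/\delta)$ changes it by at most $\delta/2$ on $K$. A sufficiently fine Riemann sum adds an error of at most $\delta/2$, uniformly on $K$. This sum belongs to $\A$, and by \eqref{eq:Pi} its norm is at most
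\[
2U\cdot\frac{n\Pi}2\,\beta^{-2n}\le Un\beta^{-4}e^{2\gamma t}.
\]

For a general $\xi\ne0$, append the coordinate $\xi_m=-\sum_{k\le d}\xi_k$. The positive coordinates of the extended vector sum to $|\xi|_*$, and the negative ones to $-|\xi|_*$. Therefore
\[
\la\xi,x\ra=\sum_{k,l:\ \xi_k>0>\xi_l}t_{kl}\ln\frac{\vp_k}{\vp_l},\qquad t_{kl}=\frac{\xi_k|\xi_l|}{|\xi|_*},\qquad\sum t_{kl}=|\xi|_* .
\]
Approximate each of the at most $m^2$ corresponding exponentials with accuracy $\delta/(2m^2)$, and multiply the approximations. Submultiplicativity of the norm gives the claim. For $\xi=0$, take $u=1$. \qed

\subsection{Proof of Theorem~\ref{th:rate}}

\paragraph{Upper bound.}
Fix a query, and write $\pr(x)$ for its scores at $\vp=(e^{x_1},\dots,e^{x_d},1)$. Suppose that $\operatorname{Im}x$ lies in $[0,2\gamma']^d$ or in $[-2\gamma',0]^d$. Multiplying $\vp$ by $e^{\mp\ii\gamma'}$ brings all its arguments into $[-\gamma',\gamma']$. By \eqref{eq:pr} and \eqref{eq:row}, $\pr$ is holomorphic near such points, and there
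\[
\|\pr(x)\|_1\le C_2:=\frac\alpha{1-\beta/\cos\gamma'} .
\]
Put $w=\tau R$, so that $L=R+2w$ and $\gamma^2/w^2=\tau$. Define
\[
W(x)=\Big(\frac\Lambda{\pi w^2}\Big)^{d/2}\int_{[-w,R+w]^d}\exp\Big(-\frac\Lambda{w^2}\sum_k(x_k-t_k)^2\Big)dt .
\]
For real $x,y$, this function satisfies
\[
\sum_{j\in\Z^d}W(x+Lj)=1,\qquad |W(x+\ii y)|\le e^{\Lambda\|y\|_2^2/w^2}W(x),
\]
and the Gaussian tail bound gives $W\ge1-de^{-\Lambda}$ on $K$. The periodic function $F(x)=\sum_jW(x+Lj)\pr(x+Lj)$ is a convex combination of probability vectors. Hence $\|F-\pr\|_1\le2de^{-\Lambda}$ on $K$.

For $\xi\in\frac{2\pi}L\Z^d$, the Fourier coefficient of $F$ is
\[
\hat F(\xi)=L^{-d}\int_{\R^d}W(x)\pr(x)e^{-\ii\la\xi,x\ra}dx .
\]
There is a vector $y$ in $\{0,2\gamma'\}^d$ or $\{0,-2\gamma'\}^d$ with $\la\xi,y\ra=2\gamma'|\xi|_*$. Shift the contour to $\R^d-\ii y$, which the Gaussian decay of $W$ permits. As $\|y\|_2^2\le4d\gamma^2$ and $\int W=L^d$, we get
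\[
\|\hat F(\xi)\|_1\le C_2\exp\big(4d\tau\Lambda-2\gamma'|\xi|_*\big).
\]
By the choice of $T$, the sum of these bounds over $|\xi|_*>T$ is $O(\Lambda^de^{-\Lambda})$. So on $K$ the vector $\pr$ is within $\delta=O(\Lambda^de^{-\Lambda})$, in the $1$-norm, of a vector with coordinates in $\T(L,T)$.

The maximal determinant in Algorithm~\ref{alg} is nonzero, because $K$ has interior points. By Cramer's rule and maximality, $|\ell_j|\le1$ on $K$; this is the classical property of Fekete points. Interpolation reproduces $\T(L,T)$, so on $K$
\[
\Big\|\pr-\sum_j\ell_j\tilde\pr(x^j)\Big\|_1\le(n+1)\delta+n\Delta=o(\e).
\]
Here we used $n=O(\Lambda^d)$ and $e^{-\Lambda}=\e^{1+\eta}$. On vectors of $1$-norm at most $2$, each summand of \eqref{eq:loss} is Lipschitz with a constant depending only on $r$ and $b$. Thus the interpolated loss is uniformly within $o(\e)$ of $f$, and its minimizer is an $\e$-minimizer. By \eqref{eq:dim},
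\[
\frac n{N_0}\to\Big((1+2\tau)(1+4d\tau)\frac{1+\eta}{1-\eta}\Big)^d .
\]
Letting $\eta\to0$ gives the upper bound.

\paragraph{The hard instances.}
Fix $\eta\in(0,1)$, and now put $T=(1-\eta)\ln(1/\e)/(2\gamma)$. Let $h=(h_1,\dots,h_M)$ be the basis of $\T(R,T)$ formed by $1$, $\sqrt2\cos\la\xi,x\ra$ and $\sqrt2\sin\la\xi,x\ra$. It is orthonormal for the uniform distribution on $K$, and $\|h(x)\|_2^2=M$ for all $x$. By \eqref{eq:dim}, $M/N_0\to(1-\eta)^d$.

Lemma~\ref{lm:wave} gives real $\tilde h_j\in\A$ with
\[
\max_K|\tilde h_j-h_j|\le M^{-2},\qquad\|\tilde h_j\|\le\e^{-1+\eta}\ln^{O(1)}(1/\e).
\]
For $z\in\R^M$, put $g_z=\sum_jz_j\tilde h_j$. Uniformly in $\|z\|_2\le M$, we have $g_z=\la z,h\ra+o(1)$ on $K$ and $\|\e^{1-\eta/2}g_z\|=o(1)$.

For such $z$, apply Lemma~\ref{lm:graph} with $u_1=\e^{1-\eta/2}g_z$ and $u_2=0$. Take $\nu_+,\nu_-$ as the only judged pair, with margin $b$. For small $\e$, the loss is
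\[
f=\big(b+\alpha\kappa\,\e^{1-\eta/2}g_z\big)^2 .
\]
Hence every $\e$-minimizer $\hat x$ satisfies $g_z(\hat x)\le\min_Kg_z+O(\e^{\eta/2})$. A call of the oracle at any $\vp$ reveals exactly $g_z(\vp)$, which is one linear functional of $z$. The arguments below use nothing else about the oracle. By scale invariance, a gradient amounts to $d$ further functionals, which justifies the remark after the theorem.

\paragraph{Deterministic methods.}
Suppose that a method makes at most $n<M-1$ calls. Run it on $z=0$, and let $\hat x$ be its output. There is a unit vector $z$ such that $g_z$ vanishes at $\hat x$ and at all the points called. By orthonormality, $\max_K|\la z,h\ra|\ge1$. Replacing $z$ by $-z$ if necessary, we get $\min_Kg_z\le-1+o(1)$. On this instance the method receives the same answers and returns $\hat x$, where $g_z(\hat x)=0$. So it fails. Thus $N(\e)\ge M-1$, and it remains to let $\eta\to0$.

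\paragraph{Randomized methods.}
Take $\eta=1/2$. Suppose that a method makes at most $n$ calls, and append a call at its output $\hat x$. For $\|z\|_2>M$, define the answers by the same formula and let the method stop within the same budget.

Under the law $\mathbb P_0$, let $z$ be standard Gaussian, and put $s=\sqrt{M\ln M}$. There is a constant $C_3$ such that, with probability $1-o(1)$,
\[
\|z\|_2\le M/2,\qquad\max_K|\la z,h\ra|\le C_3s .
\]
Indeed, each $\la z,h(x)\ra$ has variance $M$. On the first event this function has Lipschitz constant $M^{O(1)}$, so a union bound over a grid of $M^{O(1)}$ points suffices.

For $y\in K$, let $\mathbb P_y$ be the law of $z$ shifted by $\mu_y=-4C_3s\,h(y)/M$. Under $\mathbb P_y$, with probability $1-o(1)$, we have $\|z\|_2\le M$ and $\la z,h(y)\ra\le-3C_3s$. So the observed event $g_z(\hat x)<-2C_3s$ has probability at least $2/3-o(1)$ under every $\mathbb P_y$, and probability $o(1)$ under $\mathbb P_0$. By Pinsker's inequality, the Kullback--Leibler divergence between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_y$ is at least $1/2$ for small $\e$.

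Orthonormalize the observed functionals in the order in which they are chosen. Given the past, each new coordinate of $z$ is Gaussian with variance one under both laws. By the chain rule, the divergence equals $\frac12\mathbb E_0\|\mathcal P\mu_y\|_2^2$, where $\mathcal P$ is the orthogonal projection onto the span of these functionals. By orthonormality of $h$, the average of $\|\mathcal Ph(y)\|_2^2$ over $y\in K$ is $\operatorname{tr}\mathcal P\le n+1$. Therefore
\[
\frac12\le\frac{8C_3^2(n+1)\ln M}M,
\]
and $n=\Omega(N_0/\ln N_0)$. \qed

\subsection{Proof of Theorem~\ref{th:loss}}

We construct a loss that is constant outside a small hidden set, and then use the classical argument of~[14]. Let $y=(y_{k,[m]})_{k\le m}$ be the normalized parameter vector. For a point $y^0$ in the image of $K$ and $\rho\in(0,1)$, put
\[
u=c_1\big(\rho^2-\|y-y^0\|_2^2\big),\qquad c_1=\frac\kappa{1+m/\beta^2}.
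\]
Each $y_k-y^0_k$ has norm at most $1/\beta$ in $\A$, so $\|u\|\le\kappa<1/4$. With $c_2=\alpha\kappa/8\ge b$, define
\[
G_1=\frac{2c_2u}{1+u^2},\qquad G_2=\frac{c_2(1-u^2)}{1+u^2}.
\]
Then $G_2>0$ and $G_1^2+G_2^2=c_2^2$. Apply Lemma~\ref{lm:graph} twice, with $u_2=-u^2/\kappa$ and with $u_1$ equal to
\[
\frac{-2c_2u-b(1+u^2)}{\alpha\kappa}\qquad\text{and}\qquad\frac{c_2(1-u^2)-b(1+u^2)}{\alpha\kappa},
\]
respectively. All these functions have norm less than one. We obtain two models in which $\pr_{\nu_+}-\pr_{\nu_-}$ equals $-G_1-b$ and $G_2-b$. Use them as two queries with margin $b$. The loss is
\[
f=\tfrac12\big((-G_1)_+^2+G_2^2\big)=\tfrac12\big(c_2^2-(G_1)_+^2\big).
\]
Outside the open ball $\|y-y^0\|_2<\rho$, we have $f=c_2^2/2$ and $\nabla f=0$. At $y^0$, the loss is smaller by at least $c_1^2c_2^2\rho^4/2$. Take $\rho=C\e^{1/4}$, with $C$ so large that this drop exceeds $\e$. Then every $\e$-minimizer lies in the ball.

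The image of $K$ has nonempty interior in the $d$-dimensional simplex. So it contains $M=\Omega(\e^{-d/4})$ centers whose balls are disjoint. Choose $y^0$ uniformly among them. Until the method calls a point of the chosen ball, all answers are independent of $y^0$. A method with $n$ calls therefore succeeds with probability at most $(n+1)/M$, and $n=\Omega(\e^{-d/4})$. \qed

\end{document}
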